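# Robust Average-Reward MDPs with Shared Budgets: Minimax Sample Complexity for Every Number of Sampling Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Chen and Chi determined the cost of learning an $\varepsilon$-optimal policy in an average-reward MDP with $(s,a)$-rectangular total-variation uncertainty. With radii at most $\sigma$, robust bias span at most $H$, and equal sampling of all $SA$ state-action pairs, the cost is $\widetilde\Theta(SA(H+\sigma H^2)/\varepsilon^2)$. We ask how far it can be reduced by choosing where to sample.

In their model it cannot be reduced. If the actions at each state share one perturbation budget, the minimax cost falls to $\widetilde\Theta((SAH+S\sigma H^2)/\varepsilon^2)$, but the full saving can require many rounds of sampling. For fixed $\varepsilon$, $\sigma H\ge1$, and sufficiently many states and actions, the minimax cost with $k$ rounds is, up to logarithmic factors,

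$$
S\sigma H^2+SAH\cdot\begin{cases}\sigma H,&k=1,\\ (\sigma H)^{1/(k+1)},&k\ge2.\end{cases}
$$

The exponent of $H$ in the cost per pair thus runs through $2,\frac43,\frac54,\frac65,\dots$. The lower bound builds a pointer-chasing problem out of the adversary's budget constraint. The matching algorithm samples each action according to the budget that the adversary spends on it.

## 1 Introduction

A robust Markov decision process (MDP) evaluates a policy under the worst transition kernel near a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). When the nominal kernel is available only through a simulator, a learner has to decide which state-action pairs to sample.

For ordinary tabular MDPs this decision hardly affects the minimax rate. Under the average-reward criterion with bias span $H$, equal sampling needs $\widetilde O(SAH/\varepsilon^2)$ samples (Zurek and Chen, 2024). Adaptive sampling saves at most logarithmic factors (Wang et al., 2022).

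Yang et al. (2026) showed that $(s,a)$-rectangular total-variation (TV) uncertainty adds a term $SA\sigma H^2/\varepsilon^2$. The term comes from cancellation. An action reaches a valuable state with probability $\sigma+q$, the adversary removes $\sigma$, and the learner must estimate the small remainder $q$. Their lower bound assumes equal sampling, and they leave coupled uncertainty sets open.

The standard coupling is $s$-rectangularity (Wiesemann et al., 2013), under which the actions at a state share one budget. The adversary then cannot cancel mass $\sigma$ on every action, so most actions should be cheaper to learn. However, the identity of the expensive actions depends on the solution being sought. This leads to our question:

> *How many samples can a learner save by adapting its queries, and how many rounds does the saving take?*

### 1.1 Our contributions

Let $T_k$ be the minimax number of samples for $s$-rectangular TV uncertainty when they are requested in $k$ rounds. We consider $\sigma H\ge1$, where the robustness term matters. Put $\nu_1=1$ and $\nu_k=1/(k+1)$ for $k\ge2$. For fixed $\varepsilon$ and $S\gtrsim kA^2$, we prove

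$$
T_k=\widetilde\Theta\big(SAH(\sigma H)^{\nu_k}+S\sigma H^2\big).\tag{1}
$$

**A lower bound for each number of rounds.** When $A\ge\sigma H$, each additional round changes the minimax rate by a power of $\sigma H$. No constant number of rounds reaches the fully adaptive rate (Theorem 1).

**A matching algorithm.** Theorem 2 attains (1). For one round and for unlimited rounds, the bounds also match in $\varepsilon$. For intermediate $k$ they differ by at most a factor $1/\varepsilon$, apart from logarithms.

**Consequence for $(s,a)$-rectangular sets.** The rate of Yang et al. (2026) remains optimal against fully adaptive learners. The two uncertainty models therefore have the same complexity in one round, and can differ by a factor $\min\{A,\sigma H\}$ with many rounds.

*Table 1. Sample complexity up to logarithms, for $\sigma H\ge1$. Here $p_\wedge$ is the smallest positive nominal transition probability.*

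| Uncertainty | Sampling | Samples | Reference |
|---|---|---|---|
| $(s,a)$-rectangular | equal | $SA\sigma H^2/\varepsilon^2$ | Yang et al. (2026) |
| $(s,a)$-rectangular | unlimited rounds | $SA\sigma H^2/\varepsilon^2$ | **Theorem 1** (lower bound) |
| $s$-rectangular | equal | at most $SAH^2/(p_\wedge\varepsilon)^2$ | Lu et al. (2026) |
| $s$-rectangular | one round | $SA\sigma H^2/\varepsilon^2$ | **Theorems 1, 2** |
| $s$-rectangular | $k\ge2$ rounds, fixed $\varepsilon$ | $SAH(\sigma H)^{1/(k+1)}+S\sigma H^2$ | **Theorems 1, 2** |
| $s$-rectangular | unlimited rounds | $(SAH+S\sigma H^2)/\varepsilon^2$ | **Theorems 1, 2** |

### 1.2 Related work

**Robust MDPs with shared budgets.** Discounted sample complexity was studied by Yang et al. (2022), Clavier et al. (2023) and Li et al. (2025), using equal sampling. The closest average-reward result is that of Lu et al. (2026). It covers several divergences and uses a common positive budget, which may be large. We treat TV only and, following Yang et al. (2026), allow the budgets to vary across states. Our bounds do not involve $p_\wedge$.

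**Limited adaptivity.** Tradeoffs involving rounds are classical in communication complexity (Nisan and Wigderson, 1993) and are well studied for bandits (Perchet et al., 2016; Agarwal et al., 2017). Johnson et al. (2023) show that the number of batches must grow with the dimension under linear function approximation. For ordinary tabular MDPs, Zurek and Chen (2026) determine the nonadaptive rate up to constants.

**Techniques we build on.** The cancellation mechanism is due to Yang et al. (2026). Writing the Bellman update as a budget allocation follows Ho et al. (2018), and viewing the adversary's effect as a value-dependent penalty follows Derman et al. (2021). We also use the leave-one-out idea of Agarwal et al. (2020) and a soft form of span truncation (Fruit et al., 2018).

### 1.3 Paper organization and notation

Section 2 defines the problem. Sections 3 and 4 state the lower and upper bounds, and Section 5 lists what remains open. All proofs are in the appendices.

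We write $[x]_+=\max\{x,0\}$ and $[B]=\{1,\dots,B\}$. Scalar functions and inequalities act on vectors coordinatewise. The letters $c,C$ denote positive universal constants. A tilde hides factors polylogarithmic in $S$, $A$, $H$ and $1/\varepsilon$.

## 2 Problem formulation

### 2.1 Robust average-reward MDPs

There are $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and an unknown nominal kernel $P^0$. Each state has a known budget $\sigma_s\in[0,\sigma]$, where $\sigma\le1/2$. The uncertainty set is

$$
\mathcal P=\Big\{P:\ \sum_a\|P_{s,a}-P^0_{s,a}\|_{\rm TV}\le\sigma_s\ \text{ for every }s\Big\}.
$$

Policies are stationary and may be randomized. We write $P_\pi$ and $r^\pi$ for the induced transition matrix and reward vector.

**Assumption 1 (Unichain).** Each $P_\pi$ with $P\in\mathcal P$ has a single recurrent class.

Let $\rho^{\pi,\sigma}$ be the infimum over $\mathcal P$ of the average reward of $\pi$, and let $\rho^{\star,\sigma}=\sup_\pi\rho^{\pi,\sigma}$. The Bellman operator is

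$$
(\mathcal T_\sigma h)(s)=\max_{\pi(\cdot\mid s)}\min_{P\in\mathcal P}\,(r^\pi+P_\pi h)(s).
$$

Multiplying by a stationary distribution gives two standard facts. If $r^\pi+P_\pi h\ge\rho+h$ for all $P\in\mathcal P$, then $\rho^{\pi,\sigma}\ge\rho$. If $\mathcal T_\sigma h=\rho+h$, then $\rho=\rho^{\star,\sigma}$.

The class $\mathfrak M(H,\sigma)$ consists of the instances that satisfy Assumption 1 and whose Bellman equation has a solution with $\max h-\min h\le H$. It is the $s$-rectangular counterpart of the class in Yang et al. (2026) that bounds only the robust span. We assume $\sigma H\ge1$ throughout.

### 2.2 Sampling model and the goal

In each round, the learner submits a list of state-action pairs, with repetitions allowed. It receives an independent draw from $P^0_{s,a}$ for each entry. The list may depend on earlier rounds and on private randomness. The parameters $H,\sigma,\varepsilon$ are known.

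Let $T_k$ be the least $T$ for which some learner uses at most $k$ rounds and $T$ samples and, on every instance in $\mathfrak M(H,\sigma)$, returns $\widehat\pi$ with

$$
\mathbb P\{\rho^{\star,\sigma}-\rho^{\widehat\pi,\sigma}\le\varepsilon\}\ge3/4.
$$

Define $T_\infty$ in the same way with no limit on rounds.

## 3 Minimax sample complexity lower bounds

The following theorem is proved in Appendix B.

**Theorem 1.** *Let $0<\varepsilon\le0.01$ and $\min\{S,A,H\}\ge C$.*

*(a) $T_\infty\ge c\,(SAH+S\sigma H^2)/\varepsilon^2$.*

*(b) $T_1\ge c\,SA\sigma H^2/\varepsilon^2$.*

*(c) If $S\ge CkA^2$, then*

$$
T_k\ge c\,\frac{SAH}{k\varepsilon}\Big(\frac{\sigma H}{\varepsilon}\Big)^{1/(k+1)}.
$$

*(d) For $(s,a)$-rectangular TV sets with radii at most $\sigma$ and robust span at most $H$, every adaptive learner needs $c\,SA(H+\sigma H^2)/\varepsilon^2$ samples.*

Part (c) is the main lower bound. Its instance has $k$ layers. In each layer, many actions reach a rewarding state with probability $b$, and one does so with probability $b+q$. The adversary can cancel $b$ on only one action per state.

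Each of these actions is followed by a *gate*, where the adversary normally inflicts a loss that makes the action useless. The controller can nearly eliminate this loss by occasionally playing a decoy action that draws the budget away. The decoy works only if it leads to the valuable part of the next layer. Hence the actions worth sampling in layer $j$ are determined by the small remainder $q$ in layer $j+1$, and a learner with few samples resolves one layer per round.

## 4 An adaptive approach for shared budgets

### 4.1 Motivation: sample where the adversary spends

Fix a pair $(s,a)$, which we suppress in the notation. For $h\ge0$ and $b\ge0$, define

$$
p_h(t)=P^0_{s,a}\{h>t\},\qquad F(h,b)=\int_0^\infty[p_h(t)-b]_+\,dt,\qquad D(h,b)=\int_0^\infty\min\{b,p_h(t)\}\,dt.
$$

Thus $F(h,b)+D(h,b)=P^0_{s,a}h$. The quantity $F(h,b)$ is the mean of $h$ after its top $b$ of mass has been moved to the value zero.

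A *split* at $s$ is a vector $b\ge0$ with $\sum_ab_a\le\sigma_s$. Since $F$ is convex in $b$, the minimax theorem gives

$$
(\mathcal Gh)(s):=\min_b\max_a\{r(s,a)+F(h,b_a)\}=\max_\pi\min_b\sum_a\pi_a\{r(s,a)+F(h,b_a)\}.\tag{2}
$$

With $N$ samples, cancellation contributes an error of order $H\sqrt{b_a/N}$. A learner who knew the minimizing split could remove this error with $b_aH^2/\varepsilon^2$ samples of action $a$, or $\sigma H^2/\varepsilon^2$ per state. Our algorithm refines an estimate of that split from round to round.

### 4.2 A $k$-round procedure

The basic routine tests whether a level $\rho\in[0,1]$ is attainable. Given an accuracy $\xi\le c/k$ and a failure probability $\delta$, set

$$
L=\log(1+2H),\qquad \eta=\frac\xi L,\qquad \theta=\min\{\tfrac12,(\sigma H)^{-\nu_k}\},\qquad \zeta=\frac{\theta\eta}{12},
$$

$$
\iota=\log\frac{CkS^2AH}{\xi\delta},\qquad n=\frac{8\iota HL}{\xi\zeta},\qquad M=\frac{\iota H^2}{\xi^2},\qquad \rho_j=\rho+C_1j\xi .
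$$

Here $C_1$ is a large universal constant, and $c$ is small enough that $\rho_{k+1}\le2$. Let $\theta_1=\zeta$ and $\theta_j=\theta$ for $j\ge2$. We use two increasing functions on $[0,\infty)$:

$$
\chi(x)=x+\frac{[x-H]_+}{H},\qquad \phi(x)=\int_0^x\big(1-\eta\log(1+\min\{t,2H\})\big)\,dt.
$$

The function $\chi$ keeps the computed values below $2H$. The function $\phi$ is concave with slopes in $[1-\xi,1]$, and its curvature absorbs ordinary sampling noise.

**Algorithm 1 (Test of the level $\rho$).** Start with $\ell_1=0$ and $w_1=0$. For $j=1,\dots,k$:

1. **Sample.** At each pair draw $N=\lceil n+Mw_j(s,a)\rceil$ fresh samples, with empirical law $\widehat P$. Define $\mathcal G_j$ by (2), replacing $p_h(t)$ with
$$
p_h^-(t)=\sin^2\Big(\Big[\arcsin\sqrt{\widehat P\{h>t\}}-\sqrt{\iota/N}\Big]_+\Big).
$$
2. **Solve.** Let $\Xi_s$ consist of $\ell_j(s)$, $2H$ and the multiples of $\xi$ between them. Find the least $u_j\in\prod_s\Xi_s$ with $\mathcal G_ju_j\le\rho_j+\chi(u_j)$. Let $\widehat b_j(s,\cdot)$ be a minimizing split. Wherever $u_j(s)>\ell_j(s)$, overwrite $\widehat\pi(\cdot\mid s)$ with a maximizing distribution.
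3. **Update.** Put $\ell_{j+1}=\phi(\phi(u_j))$ and $w_{j+1}=(1-\theta_j+\zeta)\widehat b_j+(\theta_j-\zeta)w_j$.

If $\min u_k>0$, accept and return $\widehat\pi$. Otherwise reject.

The least solution in Step 2 exists because the constant $2H$ is feasible and the feasible set is closed under pointwise minima. It can be found by raising violated coordinates one grid point at a time. Each $w_j(s,\cdot)$ is a split, so a round uses at most $SA(n+1)+S\sigma M$ samples.

Searching over $\rho$ gives the next theorem, proved in Appendix C.

**Theorem 2.** *Let $0<\varepsilon\le1$.*

*(a) $T_1=\widetilde O(SA\sigma H^2/\varepsilon^2)$.*

*(b) For $k\ge2$,*

$$
T_k=\widetilde O\Big(\frac{SAH(\sigma H)^{1/(k+1)}}{\varepsilon^2}+\frac{S\sigma H^2}{\varepsilon^3}\Big).
$$

*(c) If $k\ge C\log(2\sigma H)\log(2/\varepsilon)$, then $T_k=\widetilde O((SAH+S\sigma H^2)/\varepsilon^2)$.*

Theorems 1 and 2 give (1). The factor $1/k$ in Theorem 1(c) is logarithmic when $k\le\log_2(\sigma H)$, and Theorem 1(a) suffices for larger $k$.

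For example, fix $\sigma$ and $\varepsilon$, and take $A\asymp H$ and $S\asymp H^3$. Then $\Theta(\log H/\log\log H)$ rounds are necessary and sufficient to come within polylogarithmic factors of $T_\infty$.

**Analysis overview.** An accepted level is nearly attained because the estimates are pessimistic. To justify rejection, we construct a function that satisfies the true Bellman upper inequality and lies just above the current estimate. Each round shrinks the distance between the two by a factor $\theta$. This alone would give the exponent $1/k$. When $k\ge2$, a separate argument at states of low value gains one more factor of $\theta$.

## 5 Discussion

The rate of Yang et al. (2026) cannot be improved by adaptive sampling in their model. With shared budgets, adaptivity removes the factor $A$ from its robustness term, and (1) describes how quickly this happens as rounds are added.

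We have not determined the dependence on $\varepsilon$ for intermediate $k$, or the tradeoff when $S\ll A^2$. Our hard instances use unequal budgets across states. Our algorithm needs $H$ as an input and does not exploit a small nominal span.

## A Robust Bellman inequalities

### A.1 Comparison

Both $F$ and $D$ are nondecreasing in $h$. If $\|P_{s,a}-P^0_{s,a}\|_{\rm TV}\le b$, integrating tail probabilities gives $P_{s,a}h\ge F(h,b)$. When $\min h=0$, equality is attained by moving the top $b$ of mass to a zero of $h$. Hence $\mathcal Gh=\mathcal T_\sigma h$ whenever $\min h=0$.

For a constant $y\ge0$ and $b\le1$, we have $F(h+y,b)=F(h,b)+(1-b)y$. Therefore

$$
\mathcal Gh+(1-\sigma)y\le\mathcal G(h+y)\le\mathcal Gh+y.\tag{3}
$$

Call $f\ge0$ a *$\varrho$-supersolution* if $\mathcal Gf\le\varrho+\chi(f)$.

**Lemma 1.** *Let $f$ be a $\varrho$-supersolution.*

*(i) If $u\ge0$ and $(\mathcal Gu)(s)>\varrho+\chi(u(s))$ wherever $u(s)>f(s)$, then $u\le f$.*

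*(ii) If $\min f=0$, then $\rho^{\star,\sigma}\le\varrho$.*

*Proof.* Suppose $u-f$ attains its maximum $y\ge0$ at $s$. By (3),

$$
(\mathcal Gu)(s)\le(\mathcal Gf)(s)+y\le\varrho+\chi(u(s)).
$$

This proves (i). For (ii), take $u$ to be a Bellman solution with $\min u=0$ and $u\le H$. Then $y\ge0$, $\chi(u)=u$ and $\mathcal Gu=\rho^{\star,\sigma}+u$. ∎

### A.2 Concave rescaling

Unmarked integrals are over $[0,2H]$. For $0\le h\le2H$, a change of variables gives

$$
F(\phi(h),b)=\int\phi'\,[p_h-b]_+,\qquad D(\phi(h),b)=\int\phi'\min\{b,p_h\}.
$$

For $x\in[0,2H]$ and measurable $z:[0,2H]\to[0,1]$, define

$$
\bar z(t)=|z(t)-\mathbf 1\{t<x\}|,\qquad \lambda(t)=\Big|\log\frac{1+t}{1+x}\Big|,\qquad J=\int\lambda\bar z.
$$

**Lemma 2.** *Let $r\in[0,1]$ and $\varrho\ge0$. If $r+\int z\le\varrho+\chi(x)$, then*

$$
r+\int\phi'z\le\varrho+3\xi+\chi(\phi(x))-\eta J.
$$

*Proof.* The quantities $z(t)-\mathbf 1\{t<x\}$ and $\log\frac{1+t}{1+x}$ have a nonnegative product. Thus

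$$
\int\phi'z-\phi(x)=\phi'(x)\Big(\int z-x\Big)-\eta J.
$$

By hypothesis, $\int z-x\le y:=\varrho-r+[x-H]_+/H$. Since $y\ge-1$, we have $\phi'(x)y\le y+\xi$. Finally, $x-\phi(x)\le2H\xi$ gives $[x-H]_+/H\le[\phi(x)-H]_+/H+2\xi$. ∎

## B Proofs for the lower bounds

### B.1 Instance template

An instance consists of a goal state $\star$ and $m$ disjoint blocks, each with a root. The reward is $r_\star$ at the goal and zero elsewhere. Put $\kappa=r_\star/H$.

Under every action, the goal moves to a uniformly random root with probability $\kappa$ and otherwise stays. Leftover states move to the goal. Within a block, any unspecified action *quits*, meaning that it moves to that block's root. Unspecified budgets are zero.

**Lemma 3.** *Suppose the goal is reachable from every state under every policy and admissible kernel.*

*(i) Suppose $v$ takes values in $[0,1]$, $v(\star)=1$, and some policy satisfies $P_\pi v\ge v+\kappa$ off the goal for all $P\in\mathcal P$. Then the instance lies in $\mathfrak M(H,\sigma)$, and $\rho^{\star,\sigma}\ge r_\star/2$.*

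*(ii) Suppose $\bar P\in\mathcal P$ leaves blocks only through the goal. Let $\bar v$ equal one at the goal and zero at the roots. If $\bar P_\pi\bar v\le\bar v+\kappa d_i$ on block $i$, then $\rho^{\pi,\sigma}\le r_\star\bar d/(1+\bar d)$, where $\bar d$ is the mean of the $d_i$.*

*The same holds for $(s,a)$-rectangular sets.*

*Proof.* Reachability gives Assumption 1. Let $t_i$ be the expected time from root $i$ to the goal, and let $\bar t$ be the mean of these times. By renewal, the average reward is $r_\star/(1+\kappa\bar t)$. Optional stopping gives $t_i\le1/\kappa$ in (i) and $t_i\ge1/(\kappa d_i)$ in (ii). The bounds on rewards follow, using Jensen's inequality in (ii).

For the span bound, let $V$ be the robust optimal value with discount $\gamma$. It is maximal at the goal, and $(1-\gamma)V(\star)\le r_\star$. Put $W=V(\star)-H(1-v)$. Off the goal,

$$
\gamma P_\pi W\ge W+H\kappa-r_\star=W,\qquad V\ge\gamma\min_PP_\pi V.
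$$

Since $W=V$ at the goal, $\max[W-V]_+\le\gamma\max[W-V]_+$. Thus $V\ge W$, and $V$ has span at most $H$. As $\gamma\uparrow1$, a subsequential limit of $\big((1-\gamma)V(\star),\,V-V(\star)\big)$ solves the average-reward Bellman equation. ∎

### B.2 A generic testing reduction

Put $K=2^{11}$. Each block has hidden indices, all independent and uniform. One of them is the *correct action* at its root, which has at least $K$ possible values. Rewards and budgets do not depend on the hidden indices. Let $Z_i$ be the probability that the returned policy assigns to the correct action in block $i$, and let $\bar Z$ be the mean over blocks.

Certain *open pairs* have a small bonus in their probability of reaching the goal. A *mask* for block $i$ is a modified simulator that omits specified bonuses of that block in specified rounds.

**Lemma 4.** *Suppose that $\varepsilon$-optimality implies $\bar Z\ge2^{-9}$. Suppose also that each block has a mask under which, for every $k$-round learner:*

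1. *the block's correct action is independent of the learner's data and randomness;*
2. *the expected number of altered queries is at most $\omega$ times the expected number of queries to the block;*
3. *each altered row has KL divergence at most $d_{\rm KL}$ relative to the true row.*

*Then $T_k\ge cm/(\omega d_{\rm KL})$. The case $k=\infty$ is included.*

*Proof.* Take a successful learner with $T$ samples. For block $i$, modify it to stop and return an arbitrary policy before any round that would bring its queries to that block above $KT/m$.

Compare the joint laws of the hidden indices and this modified run under the masked and true simulators. By the chain rule, their divergence is at most $\omega d_{\rm KL}KT/m$. Under the mask, $\mathbb EZ_i\le1/K$. By Pinsker's inequality, the original learner satisfies

$$
\mathbb EZ_i\le\frac1K+\sqrt{\frac{\omega d_{\rm KL}KT}{2m}}+\mathbb P\{\text{block $i$ gets more than }KT/m\text{ queries}\}.
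$$

At most $m/K$ blocks exceed this limit in any run, so the last term averages to at most $1/K$. Success gives $\mathbb E\bar Z\ge\frac34\,2^{-9}=3/K$. The square root is therefore at least $1/K$. ∎

Below we use the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p+q))\le4q^2/p$, valid for $p>0$, $q\ge0$ and $p+q\le3/4$.

### B.3 Proof of Theorem 1(a), (b) and (d)

**The nominal term and part (d).** Take $r_\star=1$ and $m=S-1$ blocks, each consisting of its root. Give each root action its own radius $\sigma'\in\{0,\sigma\}$. With correct action $x\in[A]$, action $a$ reaches the goal with probability

$$
\sigma'+\kappa\big(1+20\varepsilon\mathbf 1\{a=x\}\big)
$$

and otherwise stays.

Lemma 3(i) applies with $v=\mathbf 1_\star$. Playing $x$ and applying the renewal formula gives $\rho^{\star,\sigma}\ge(1+20\varepsilon)/(2+20\varepsilon)$. Moving mass $\sigma'$ from the goal back to the root gives Lemma 3(ii) with $\bar v=\mathbf 1_\star$ and $d_i=1+20\varepsilon Z_i$. The slope of $d/(1+d)$ is at least $1/9$ on $[1,2]$, so $\varepsilon$-optimality forces $\bar Z>1/2$.

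Mask the bonus in every round. Lemma 4 applies with $\omega=1/A$ and $d_{\rm KL}\le C\kappa^2\varepsilon^2/(\sigma'+\kappa)$. It gives the bound $cSA(H+\sigma'H^2)/\varepsilon^2$. Taking $\sigma'=\sigma$ proves (d), and taking $\sigma'=0$ proves the first term of (a).

**The robustness term.** Take $r_\star=7\varepsilon$. Each block has a root and $K$ arms, so $m\ge cS$. The arms have budget $\sigma$. The hidden indices are the correct action $x\in[K]$ and an action $a^\circ\in[A]$.

Under every action, the root jumps to the goal with probability $\kappa/8$. Otherwise, action $g\in[K]$ leads to arm $g$. At arm $g$, action $a^\circ$ reaches the goal with probability $\sigma+4\kappa\mathbf 1\{g=x\}$ and otherwise returns to the root. The goal is always reachable.

For Lemma 3(i), set $v=2\kappa$ at the root, $v=3\kappa$ at arm $x$, and $v=0$ at the other arms. Play $x$ at the root, play $a^\circ$ at arm $x$, and quit elsewhere.

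For Lemma 3(ii), move mass $\sigma$ from the goal to the root on action $a^\circ$ at every arm. Set $\bar v=4\kappa$ at arm $x$ and zero elsewhere in the block. This gives $d_i=1/8+4Z_i$. If $\bar Z<2^{-9}$, then $\bar d\le1/2$, and the loss is at least $r_\star/6>\varepsilon$.

Mask the bonus in every round, so that $d_{\rm KL}\le C\kappa^2/\sigma$. Taking $\omega=1$ gives the second term of (a). With one round, the queries are independent of $a^\circ$. We may then take $\omega=1/A$, which proves (b). ∎

### B.4 Proof of Theorem 1(c)

**Parameter choice.** Take $r_\star=7\varepsilon$, $B=A-1$ and

$$
\Gamma=\Big(\frac{\sigma}{24\kappa}\Big)^{1/(k+1)}\asymp\Big(\frac{\sigma H}{\varepsilon}\Big)^{1/(k+1)}.
$$

If $\Gamma<128$, part (a) already implies the claim. Otherwise put

$$
q=6\kappa,\qquad b=\frac{\Gamma q}{128},\qquad y_j=\frac{\Gamma^{j-k}}{256},\qquad \tau_j=\frac{2b}{y_j},\qquad p_j=\frac{\kappa}{4y_j}.
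$$

Then $\tau_j\le\tau_0=\sigma$, $q\le b=\sigma y_0/2$ and $y_0\ge24\kappa$. These inequalities make all the probabilities and budgets below admissible.

**Definition of a block.** The actions are $0,1,\dots,B$, and action $0$ quits. For each layer $0\le j<k$ and each $g\in[B]$, there is a *group* $(j,g)$ with one hub, $B$ arms and $B$ gates. For $1\le j\le k$ and $g\in[B]$, there is an *entrance* $(j,g)$. A block has at most $5kB^2$ states, so we can fit $m\ge cS/(kA^2)$ blocks.

The hidden indices are $x_0,\dots,x_k$ and $i_0,\dots,i_{k-1}$, all in $[B]$. The correct root action is $x_0$. In the following table, hubs, arms and gates belong to group $(j,g)$.

| State | Budget | Action | Nominal transition |
|---|---|---|---|
| root | $0$ | $g\in[B]$ | hub $(0,g)$ with probability $p_0$; otherwise stay |
| entrance $(j,g)$, $j<k$ | $0$ | $1$ | hub $(j,g)$ with probability $p_j$; otherwise stay |
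| entrance $(k,g)$ | $0$ | $1$ | goal if $g=x_k$; otherwise root |
| hub | $0$ | $i\in[B]$ | arm $i$ |
| arm $i$ | $b$ | $a\in[B]$ | goal with probability $b+q\mathbf 1\{(g,i,a)=(x_j,i_j,x_{j+1})\}$; otherwise gate $a$ |
| gate $a$ | $\tau_j$ | $1$ | hub |
| gate $a$ | $\tau_j$ | $2$ | entrance $(j+1,a)$ with probability $\tau_j$; otherwise hub |

At the root and at each hub, every action is first overridden with probability $\kappa/8$ by a jump to the goal.

Since budgets are less than one, some nominal transition of each action survives any perturbation. Every state can therefore reach the goal, a root or a hub. The reachability hypothesis of Lemma 3 follows.

**Step 1: A good policy exists.** Set $v=4y_0$ at the root and $v=4y_j$ at entrance $(j,x_j)$. In group $(j,x_j)$, with $X=8y_j$, set

$$
v(\text{hub})=X,\qquad v(\text{arm }i_j)=X+\kappa,\qquad v(\text{gate }x_{j+1})=X-\tfrac52\kappa.
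$$

Set $v=0$ at all other non-goal states. We check that $v$ can be made to increase by at least $\kappa$ in expectation.

- At block states with $v=0$, quit. The expected next value is at least $2y_0\ge\kappa$.
- At the root play $x_0$, and at entrance $(j,x_j)$ play $1$. The increase is at least $4p_jy_j=\kappa$, with $j=0$ for the root. For $j=k$, it is $63/64$.
- At the hub, play $i_j$.
- At arm $i_j$, play $x_{j+1}$. The adversary lowers the mean by at most $b$. Since $(b+q)X\le16by_{k-1}\le\kappa$, the mean is at least $q+X-\frac52\kappa-\kappa\ge X+2\kappa$.
- At gate $x_{j+1}$, put $Y=4y_{j+1}$. Play action $2$ with probability $X/Y$ and action $1$ otherwise. The nominal mean is $X+\tau_j(X/Y)(Y-X)$. A unit of budget spent on either action lowers it by at most $X$. The mean is thus at least $X-\tau_jX^2/Y=X-\frac32\kappa$.

Lemma 3(i) gives membership in $\mathfrak M(H,\sigma)$ and $\rho^{\star,\sigma}\ge r_\star/2$.

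**Step 2: A good policy must find $x_0$.** Set $\bar v=256y_j$ at entrance $(j,x_j)$. Set $\bar v=0$ at the other entrances and at the root.

In group $(j,g)$, now let $X=256y_j$ if $g=x_j$, and $X=y_j$ otherwise. Let $Y_a$ be the value of $\bar v$ at entrance $(j+1,a)$, and put

$$
\beta_a=\frac{\tau_jX}{X+Y_a}.
$$

Set $\bar v=X$ at the hub and the arms, and $\bar v=X-\beta_aX$ at gate $a$. We have

$$
\beta_aX\ge2b\quad\text{if }a\ne x_{j+1},\qquad \beta_aX=\frac{512b}{1+\Gamma}\ge2q\quad\text{if }(g,a)=(x_j,x_{j+1}).\tag{4}
$$

Define $\bar P$ by moving the following mass to the root:

- at every arm, mass $b$ from the goal on action $x_{j+1}$;
- at gate $a$, mass $\beta_a$ from the hub on action $1$, and mass $\tau_j-\beta_a$ from the entrance on action $2$.

These changes respect the shared budgets.

At gate $a$, actions $1$ and $2$ both have mean $X-\beta_aX$, because $(1-\tau_j)X+\beta_aY_a=X-\beta_aX$. At an arm, (4) shows that action $a\in[B]$ reaches the goal with probability at most $\beta_aX/2$. It reaches gate $a$ with probability at least $1/2$, so its mean is at most $X$. Quitting from an arm or a gate has mean zero.

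The expected increase is at most $\kappa/8$ at hubs and at most $\kappa/4$ at entrances. At the root of block $i$, it is at most $\kappa/8+\kappa/4+64\kappa Z_i$. Lemma 3(ii) therefore applies with $d_i=3/8+64Z_i$. If $\bar Z<2^{-9}$, the loss is at least $r_\star/6>\varepsilon$.

**Step 3: One layer per round.** In round $t$, mask the bonuses in layers $j\le k-t$. By induction on $t$, the data through round $t$ depend on the block's hidden indices only through those with subscript at least $k-t+1$. In particular, the final data are independent of $x_0$.

The queries of round $t$ are consequently independent of all indices with subscript at most $k-t+1$. These include the triple $(x_j,i_j,x_{j+1})$ for every layer masked in that round. Each query to the block is thus altered with conditional probability at most $\omega=B^{-3}$.

Finally, $d_{\rm KL}\le4q^2/b\le C\kappa/\Gamma$. Lemma 4 yields

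$$
T_k\ge c\,\frac{mB^3\Gamma}{\kappa}\ge c\,\frac{SAH}{k\varepsilon}\,\Gamma.\qquad∎
$$

## C Proofs for the upper bounds

We prove the following guarantee in Sections C.2–C.5.

**Proposition 1.** *With probability at least $1-\delta$, acceptance by Algorithm 1 implies $\rho^{\widehat\pi,\sigma}\ge\rho-Ck\xi$, and rejection implies $\rho^{\star,\sigma}\le\rho+Ck\xi$.*

### C.1 Proof of Theorem 2

It suffices to consider $k\le k_0:=\lceil\log_2(\sigma H)\rceil+2$, because $\theta=1/2$ at $k=k_0$. Choose $\xi=c\varepsilon/k$, so that both errors in Proposition 1 are at most $\varepsilon/4$. Take $\delta=c\varepsilon$. Then

$$
n=\widetilde O\big(H(\sigma H)^{\nu_k}/\varepsilon^2\big),\qquad M=\widetilde O(H^2/\varepsilon^2).
$$

For (a) and (b), test in parallel $O(1/\varepsilon)$ levels that include $0$ and $1$ and have spacing at most $\varepsilon/2$. In each round, draw at each pair the largest sample size requested by any test. Each test reads an initial segment of these samples. A round costs at most $SA(n+1)+CS\sigma M/\varepsilon$, and the second term is absent in round one.

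By a union bound, all tests satisfy Proposition 1 with probability at least $3/4$. The policy from the largest accepted level is then $\varepsilon$-optimal. If no level is accepted, every policy is $\varepsilon$-optimal.

For (c), use bisection on $[0,1]$ with $O(\log(2/\varepsilon))$ successive $k_0$-round tests. ∎

### C.2 The guarantees of one round

Write $\Delta=2\sqrt{\iota/N}$ for the pair and round under consideration.

**Lemma 5.** *With probability at least $1-\delta$, for all $j,s,a,t$, the numbers $p=p_{u_j}(t)$ and $p^-=p^-_{u_j}(t)$ satisfy*

$$
p^-\le p\le p^-+2\Delta\sqrt{p^-(1-p^-)}+\Delta^2.
$$

*Proof.* Condition on the rounds before $j$. For $x\in\Xi_s$, let $u^{s,x}$ be the least grid function that equals $x$ at $s$ and satisfies the inequalities of Step 2 at all other states. It is independent of the round's samples at $s$.

When $x=u_j(s)$, minimality gives $u^{s,x}\le u_j$. By monotonicity, $u^{s,x}$ also satisfies the inequality at $s$. Hence $u^{s,x}=u_j$. It therefore suffices to control $O(SH/\xi)$ level sets per pair, each independent of that pair's samples.

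If $\arcsin\sqrt{p'}$ and $\arcsin\sqrt p$ differ by $\vartheta$, then $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\ge-2\log\cos\vartheta\ge\vartheta^2$. By Chernoff's bound, the empirical and true angles of a fixed set differ by more than $\sqrt{\iota/N}$ with probability at most $2e^{-\iota}$. A union bound now gives

$$
0\le\arcsin\sqrt p-\arcsin\sqrt{p^-}\le\Delta .
$$

Taylor's theorem for $\sin^2$ finishes the proof. ∎

We work on this event from now on. Suppose $u_j(s)>\ell_j(s)$. Lowering this coordinate by one grid point preserves the inequalities at other states, so it must violate the inequality at $s$. Since $\chi$ is $2$-Lipschitz and $p^-\le p$,

$$
(\mathcal Gu_j)(s)\ge(\mathcal G_ju_j)(s)>\rho_j-2\xi+\chi(u_j(s)).\tag{5}
$$

For the opposite direction, abbreviate $u=u_j$, $\widehat b=\widehat b_j(s,a)$, $w=w_j(s,a)$ and $r=r(s,a)$. Let $\alpha\le2H$ be the length of the interval $\{t\ge0:p_u(t)>\widehat b\}$.

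**Lemma 6.** *For every $b\ge\widehat b$,*

$$
r+F(\phi(u),b)\le\rho_j+C\xi+\chi(\phi(u(s)))+\alpha\Big[2\Delta\sqrt{\widehat b}-(b-\widehat b)\Big]_+.\tag{6}
$$

*Moreover,*

$$
2\Delta\sqrt{\widehat b}\le6\xi/H+\zeta[\widehat b-w]_+.\tag{7}
$$

*In particular, for $\beta=\widehat b+\zeta[\widehat b-w]_+$,*

$$
r+F(\phi(u),\beta)\le\rho_j+C\xi+\chi(\phi(u(s))).\tag{8}
$$

*Proof.* Take $x=u(s)$ and $z=[p_u^--\widehat b]_+$. Step 2 of the algorithm gives the hypothesis of Lemma 2. Considering $t<x$ and $t\ge x$ separately shows that $p_u^-(1-p_u^-)\le\bar z+\widehat b$. By Lemma 5,

$$
[p_u-b]_+\le z+2\Delta\sqrt{\bar z}+\Delta^2+\Big[2\Delta\sqrt{\widehat b}-(b-\widehat b)\Big]_+\mathbf 1\{p_u>\widehat b\}.
$$

For $|t-x|>1$, use $2\Delta\sqrt{\bar z}\le\eta\lambda\bar z+\Delta^2/(\eta\lambda)$ and $\lambda(t)\ge|t-x|/(1+2H)$. Since $\Delta^2\le\xi\zeta/(2HL)$, we obtain

$$
\int\big(2\Delta\sqrt{\bar z}+\Delta^2\big)\le\eta J+C\frac{\Delta^2HL}{\eta}+4\Delta+2H\Delta^2\le\eta J+C\xi.
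$$

Multiply the pointwise bound by $\phi'\le1$, integrate, and apply Lemma 2. This proves (6).

If $\widehat b\le2w$, then $\Delta^2\widehat b\le8\iota/M=8\xi^2/H^2$. Otherwise,

$$
2\Delta\sqrt{\widehat b}\le\frac\xi H+\frac{H\Delta^2\widehat b}{\xi}\le\frac\xi H+\frac{\zeta\widehat b}2\le\frac\xi H+\zeta(\widehat b-w).
$$

This proves (7), and (8) follows. ∎

### C.3 Acceptance

Let $\psi_j$ be the inverse of the $2(j-1)$-fold iterate of $\phi$. It is convex, with slopes in $[1,1+Ck\xi]$. Put $h_j=\psi_j(u_j)$. Since $\psi_{j+1}(\ell_{j+1})=h_j$, the sequence $h_j$ is nondecreasing.

If the test accepts, every state $s$ has a last round $j$ with $u_j(s)>\ell_j(s)$. For that round, $h_k\ge h_j$ and $h_k(s)=h_j(s)$. The choice of $\widehat\pi(\cdot\mid s)$, Lemma 5 and (5) give

$$
(r^{\widehat\pi}+P_{\widehat\pi}u_j)(s)\ge(\mathcal G_ju_j)(s)\ge\rho+u_j(s)\qquad\text{for all }P\in\mathcal P.
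$$

By convexity,

$$
(P_{\widehat\pi}h_k-h_k)(s)\ge\psi_j'(u_j(s))\big(\rho-r^{\widehat\pi}(s)\big)\ge\rho-r^{\widehat\pi}(s)-Ck\xi.
$$

This holds at every state, so $\rho^{\widehat\pi,\sigma}\ge\rho-Ck\xi$.

### C.4 Contraction across rounds

The numbers $\beta$ in (8) may sum to more than $\sigma_s$. The next lemma removes this excess. Put $V_0=2H$ and $V_j=\theta_jV_{j-1}$.

**Lemma 7.** *For $0\le j\le k$, there is $f_j$ with $\ell_{j+1}\le f_j\le\min\{\ell_{j+1}+V_j,2H\}$ such that, at every pair,*

$$
r+P^0_{s,a}f_j-D\big(\ell_{j+1},w_{j+1}(s,a)\big)\le\rho_{j+1}-3\xi+\chi(f_j(s)).\tag{9}
$$

*In particular, $f_j$ is a $(\rho_{j+1}-3\xi)$-supersolution.*

*Proof.* The last assertion follows from (9), because $D$ is nondecreasing in its first argument and $w_{j+1}(s,\cdot)$ is a split. For $j=0$, take $f_0=2H$.

For the inductive step, write $f=f_{j-1}$ and $w^+=w_{j+1}(s,a)$, and keep the notation of Lemma 6.

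**Step 1: Average two inequalities.** Lemma 1(i) and (5) give

$$
\ell_j\le u\le f\le\ell_j+V_{j-1}.\tag{10}
$$

We may therefore replace $D(\ell_j,w)$ by $D(u,w)$ in the inductive hypothesis. Lemma 2, with $z=p_f-\min\{w,p_u\}\in[0,1]$ and $x=f(s)$, then gives

$$
r+P^0_{s,a}\phi(f)-D(\phi(u),w)\le\rho_j+\chi(\phi(f(s))).\tag{11}
$$

Define

$$
g=(1-\theta_j)\phi(u)+\theta_j\phi(f),\qquad p=p_{\phi(u)},\qquad \mu=(1-\theta_j)\min\{\beta,p\}+\theta_j\min\{w,p\}.
$$

Then $\phi(u)\le g\le\phi(u)+V_j$. From here on take $z=p_g-\mu\in[0,1]$ and $x=g(s)$.

Average (8) and (11) with weights $1-\theta_j$ and $\theta_j$. Since $y\mapsto\chi(y)-y$ is nondecreasing and $(1/H)$-Lipschitz, the averaged $\chi$ terms exceed $\chi(x)$ by at most $V_j/H\le2\zeta$. Hence $r+\int z\le\rho_j+C\xi+\chi(x)$.

Set $f_j=\phi(g)$, which has the required pointwise bounds. By Lemma 2, the left side of (9) is at most

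$$
\rho_j+C\xi+\chi(f_j(s))-\eta J+\int\big[\mu-\min\{w^+,p\}\big]_+.\tag{12}
$$

It remains to bound the last integral by $\eta J+\xi$.

**Step 2: Actions with $w\le\widehat b$.** Here $(1-\theta_j)\beta+\theta_jw\le w^+$. Concavity of $b\mapsto\min\{b,p\}$ shows that the integral vanishes.

**Step 3: Actions with $w>\widehat b$.** In this case $j\ge2$ and $\beta=\widehat b$. Put $e=w-\widehat b$, so that $w^+=\widehat b+(\theta-\zeta)e$.

Where $p<\widehat b+e/2$, we have $\mu\le p$ and $\mu\le\widehat b+\theta e/2\le w^+$. The integrand is zero there.

The remaining values of $t$ form an interval starting at zero, of some length $\alpha'$. On this interval the integrand is at most $\zeta e$. We also have

$$
1-z\ge\mu\ge\theta e/2,\qquad z\ge p-\mu\ge(1-\theta)e/2\ge\theta e/2.
$$

Thus $J\ge(\theta e/2)\int_0^{\alpha'}\lambda$.

If $\alpha'<2$, the integral in (12) is at most $2\zeta\le\xi$. If $\alpha'\ge2$, then for $0\le t\le\alpha'/4$,

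$$
\lambda(t)+\lambda(t+3\alpha'/4)\ge\log\frac{1+\alpha'}{1+\alpha'/4}\ge\log2.
$$

Hence $\int_0^{\alpha'}\lambda\ge\alpha'/6$, and $\eta J\ge\eta\theta e\alpha'/12=\zeta e\alpha'$, as required.

The constant in (12) does not depend on $C_1$. Choosing $C_1$ large enough proves (9). ∎

### C.5 Rejection

Suppose $\min u_k=0$. By Lemma 1(ii), it suffices to find a $(\rho+Ck\xi)$-supersolution with minimum zero.

**Case $k=1$.** We have $y:=\min f_1\le V_1=2H\zeta$. By (3), $f_1-y$ is a $(\rho_2+\sigma y+y/H)$-supersolution. Since $\theta\le1/(\sigma H)$, both extra terms are at most $\xi$.

**Case $k\ge2$.** Use the notation of Lemma 6 for round $k$, and put

$$
\ell=\ell_k,\qquad X=H\theta^k,\qquad V=V_{k-1}\le H\theta^{k-1},\qquad \widetilde\ell=\min\{\ell,X\}.
$$

Recall that $\sigma H\theta^{k+1}\le1$. We first construct a function that satisfies the supersolution inequality at every state with $\ell(s)\le X$. Fix such a state.

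**Step 1: Use the preceding round.** The number $\beta$ from round $k-1$ is at most $3w$, because $w_k\ge\widehat b_{k-1}/2$. Inequality (8) for that round and Lemma 2 give $F(\ell,3w)\le\ell(s)+C$. Consequently,

$$
P^0_{s,a}\widetilde\ell=\int_0^Xp_\ell\le\widetilde\ell(s)+C+3\sigma X-I,\qquad I:=\int_X^\infty[p_\ell-3w]_+.\tag{13}
$$

**Step 2: Bound the cancellation error.** We claim that

$$
2\alpha\Delta\sqrt{\widehat b}\le C\xi+4\zeta I.\tag{14}
$$

If $\widehat b\le6w$, this follows from $N\ge Mw$. If $\alpha\le2(X+V)$, then

$$
\alpha^2\Delta^2\widehat b\le C\xi^2\sigma H\theta^{2k-1}\le C\xi^2,
$$

because $2k-1\ge k+1$.

In the remaining case, (10) gives $p_\ell(t)\ge p_u(t+V)>\widehat b$ for $0\le t<\alpha-V$. Hence $I\ge(\alpha-V-X)\widehat b/2\ge\alpha\widehat b/4$, and (7) implies (14).

Put $g=\phi(u)+4\zeta\widetilde\ell$. Monotonicity of $D$ gives

$$
F(g,\widehat b)\le F(\phi(u),\widehat b)+4\zeta P^0_{s,a}\widetilde\ell.
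$$

Combine this with (6) at $b=\widehat b$, (13) and (14). The terms containing $I$ cancel, and $\zeta\sigma X\le\xi\sigma H\theta^{k+1}\le\xi$. Since $\widehat b_k(s,\cdot)$ is a split, we obtain

$$
(\mathcal Gg)(s)\le\rho_k+C\xi+\chi(g(s))\qquad\text{whenever }\ell(s)\le X.\tag{15}
$$

The function $F$ is positively homogeneous in its first argument, and $F(g,\widehat b)-g(s)\le C$. Thus (15) also holds for $(1+\xi)g$, with a larger constant.

**Step 3: Join the two functions.** Let

$$
\widetilde f=\min\{(1+\xi)g,\ f_k\}.
$$

We have $g\ge\phi(u)\ge u/2$, $f_k\le\phi(u)+V_k$ and $V_k\le\xi X/6$. Wherever $(1+\xi)g<f_k$, it follows that $\ell\le u\le X$, so (15) applies. At every other state, Lemma 7 applies.

By monotonicity of $\mathcal G$, the function $\widetilde f$ is a $(\rho+Ck\xi)$-supersolution. It vanishes wherever $u_k$ does. This completes the proof of Proposition 1. ∎
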